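# Mind Change Complexity of Learning Logic Programs with Unbounded Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma showed that logic programs with at most $m$ clauses can be learned from positive and negative facts with mind change bound $\omega\times m$, provided that they have effective bounded finite thickness. This hypothesis can fail when clause bodies are arbitrarily long, as it does for context-free grammars with erasing productions. This paper determines what happens without it, for the logic programs over strings that correspond to multiple context-free grammars.

The *shape* of a clause records how the variables of its body atoms interleave in its head. It is shown that a family of shapes with natural closure properties admits an ordinal mind change bound for every $m$ if and only if its labelled shapes are well-quasi-ordered.

For well-nested programs with $m$ clauses and predicates of arity at most $d$, the mind change complexity is shown to lie between $\varphi(\lfloor m/2\rfloor-c,0,\dots,0)$ and $\varphi(\lfloor m/2\rfloor+3,0,\dots,0)$. Here $\varphi$ is the $d$-ary Veblen function and $c$ is an absolute constant. As $m$ varies, the supremum of the complexities is therefore exactly:

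- $\omega^\omega$ for context-free grammars;
- $\varphi(\omega,0)>\varepsilon_0$ for arity 2, which gives the tree-adjoining languages;
- $\varphi(\omega,0,0)>\Gamma_0$ for arity 3.

Without well-nestedness there is no ordinal bound, even for arity 2 and a fixed number of clauses.

*Keywords:* Inductive Inference, Mind Change Complexity, Logic Programs, Well-Quasi-Orders, Multiple Context-Free Grammars.

## 1 Motivation and Introduction

The inference of logic programs from facts goes back to Shapiro [Sha81]. One of its central questions is which syntactic classes of programs make good hypothesis spaces. Identification in the limit [Gol67] says little about this when both positive and negative facts are available, since every uniformly decidable family is then identifiable.

Freivalds and Smith [FS93] supplied a finer measure. The learner carries an ordinal counter and must lower it at each change of hypothesis. With initial value $\omega$, it commits to a finite number of further changes when it makes the first. With $\omega\times2$, it may renew this commitment once. The least initial value that suffices is the mind change complexity of the class. For some classes, such as that of all finite languages, no ordinal suffices.

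Shinohara [Shi91] discovered that bounding the number of clauses makes rich classes learnable. His condition, bounded finite thickness, says roughly that a finite set of facts has only finitely many irredundant explanations with $m$ clauses. Jain and Sharma [JS02], extending [AJS99], derived from an effective version of it the bounds $\omega^m$ for positive data and $\omega\times m$ for complete data. To apply these to Krishna Rao's linearly-moded programs [KR96], which have local variables, they also had to bound the length of clause bodies. They pointed out that their condition fails otherwise.

This restriction excludes a basic use of Prolog, the description of grammars. The production $A\to aBbC$ is the linearly-moded clause
$$A([a|X];Z)\leftarrow B(X;[b|Y]),\ C(Y;Z),$$
and long productions give long bodies. The three productions $S\to A^n$, $A\to a$, $A\to\lambda$, where $\lambda$ is the empty word, generate $\{a^i\mid i\le n\}$. These languages, together with $a^*$, cannot be identified from positive data. So no condition that implies learnability from positive data can cover even the grammars with three productions.

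We ask when a bound on the number of clauses alone gives an ordinal bound for complete data, and how large that ordinal is. We answer this for Horn programs over strings whose clauses assemble the head from the variables of the body, such as
$$q(x_1\,a\,y_1,\ y_2\,x_2)\leftarrow r(x_1,x_2),\ s(y_1,y_2).$$
These are the multiple context-free grammars of Seki et al. [SMFK91]. A *formalism* specifies the permitted shapes, that is, the ways in which the variables of different body atoms may interleave. The *well-nested* formalism [Kan09] forbids the crossing pattern $x_1\dots y_1\dots x_2\dots y_2$. We prove the following.

(a) A formalism has an ordinal mind change bound for every number of clauses if and only if its shapes, with any finite set of labels, are well-quasi-ordered by erasure of body atoms (Theorem 15). Unrestricted programs of arity 2 fail this test (Corollary 16).

(b) For well-nested programs of arity at most $d$ with $m$ clauses, the complexity is located in the $d$-ary Veblen hierarchy at level $m/2$, up to an additive constant (Theorem 20).

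The lower bounds hold for all algorithmic learners, all hypothesis spaces and all ordinal notations.

Well-quasi-orders were applied to learning from positive data by Shinohara and Arimura [SA00]. The work closest to ours is that of de Brecht and Yamamoto [dBY06]. They used maximal order types to obtain bounds between $\omega^\omega$ and $\omega^{\omega^\omega}$ for unbounded unions of restricted pattern languages, again from positive data. Specially constructed classes separate all ordinal levels [FS93], but we know of no earlier class given by a standard program or grammar syntax whose complexity was shown to be an ordinal as large as $\varepsilon_0$.

The link between mind changes and Cantor–Bendixson derivatives is due to Apsītis [Aps94] and to Luo and Schulte [LS06]. It concerns limit points that belong to the class. Our lower bound has to exploit limit points that may lie outside the class, and it does so with the recursion theorem.

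Section 2 fixes notation and quotes the facts about ordinals that we use. Section 3 gives a sufficient condition and a necessary condition for a mind change bound. Section 4 applies them to logic programs, and Section 5 records two consequences.

## 2 Ordinal Mind Change Identification

Let $U$ be an effectively enumerated universe. An *informant* for $L\subseteq U$ is a sequence containing every element of $U$, each marked according to whether it lies in $L$. The *canonical* informant follows the fixed enumeration. We write $I[n]$ for the first $n$ terms of a sequence $I$, and $W_e$ for the $e$-th recursively enumerable set.

A *learner* $\mathbf M$ algorithmically maps finite sequences of marked elements to hypotheses. It may output "?" before its first hypothesis.

**Definition 1** [FS93, AJS99] Let $a$ be a notation in Kleene's system $O$. A class $\mathcal L$ is in $\mathbf{InfEx}_a$ if there are a learner $\mathbf M$ and an algorithmic counter $\mathbf F$, with values in $O$, such that for every informant $I$ for any $L\in\mathcal L$:

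(a) $\mathbf M(I[n])$ converges to a hypothesis for $L$;

(b) $\mathbf F(I[0])=a$, and $\mathbf F(I[n])$ never increases;

(c) the counter strictly decreases whenever $?\ne\mathbf M(I[n])\ne\mathbf M(I[n+1])$.

Let $\mathrm{mc}(\mathcal L)$ be the least ordinal having such a notation $a$, and $\infty$ if there is none.

If $B$ is a computable well-order, the elements of $\omega\times B$ translate effectively, and in order, into notations for the same ordinals [Rog67, Ch. 11]. We may therefore use counters with values in such orders.

A sequence $x_0,x_1,\dots$ in a quasi-order $Q$ is *bad* if there are no $i<j$ with $x_i\le x_j$. If all bad sequences are finite, $Q$ is a *well-quasi-order* (wqo). Its *maximal order type* $o(Q)$ is then the rank of the tree of bad sequences. Put $Q^x=\{y\mid x\not\le y\}$. Let $Q^*$ be the set of finite sequences over $Q$, where a sequence is made smaller by deleting and lowering terms. An $\varepsilon$-number is an ordinal $\gamma$ with $\omega^\gamma=\gamma$.

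**Proposition 2** [Hig52, dJP77, Sch79]

(a) $Q$ is a wqo with $o(Q)\le\gamma$ if and only if every $Q^x$ is a wqo with $o(Q^x)<\gamma$.

(b) If $A$ is contained in the image of a wqo $Q$ under a monotone map, then $A$ is a wqo and $o(A)\le o(Q)$.

(c) For an $\varepsilon$-number $\gamma$, the wqos of type less than $\gamma$ are closed under finite disjoint unions, finite products and $Q\mapsto Q^*$.

(d) The subsequence order on words over $k\ge1$ letters has a linear extension of type $\omega^{\omega^{k-1}}$.

The Veblen functions start from $\varphi(0,\dots,0,\xi)=\omega^\xi$. For $\beta>0$, the map $\xi\mapsto\varphi(\vec\alpha,\beta,0,\dots,0,\xi)$ enumerates the common fixed points of the maps $\xi\mapsto\varphi(\vec\alpha,\beta',\xi,0,\dots,0)$ with $\beta'<\beta$. Put
$$V_d(\alpha)=\varphi(\alpha,0,\dots,0)\qquad(d\text{ arguments}).$$
Thus $V_1(k)=\omega^k$, $V_2(1)=\varepsilon_0$ and $V_3(1)=\Gamma_0$. Each $V_d$ is increasing and continuous.

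**Proposition 3** [Veb08, Sch54] Let $\varphi$ have $d\ge2$ arguments.

(a) $\varphi$ is weakly increasing in each argument. Its value is a power of $\omega$, and is an $\varepsilon$-number if some argument before the last is nonzero. Also $\varphi(\vec\alpha)\ge\alpha_i$, with equality only if all later arguments are zero.

(b) If $\vec\beta$ lexicographically precedes $\vec\alpha$ and every $\beta_i<\varphi(\vec\alpha)$, then $\varphi(\vec\beta)<\varphi(\vec\alpha)$.

(c) For $1\le k<\omega$, the ordinals below $V_d(k)$ are exactly those generated from $0$ by addition and the functions $\varphi(i,\cdot,\dots,\cdot)$ with $i<k$.

## 3 Conditions for ordinal mind change bounds

### 3.1 A sufficient condition

As in [JS02], a *language defining framework* $\langle U,R,\mathbf{Lang}\rangle$ assigns a language $\mathbf{Lang}(\Gamma)$ to each finite set $\Gamma\subseteq R$ of rules. We assume that this assignment is monotonic and uniformly decidable. For infinite $D\subseteq R$, let $\mathbf{Lang}(D)$ be the union of the languages of its finite subsets. A set $\Gamma$ is *reduced for* $x$ if it is minimal with $x\in\mathbf{Lang}(\Gamma)$.

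We allow infinitely many rules to be relevant to one example, as long as they fall into finitely many regions that can be refined only finitely often.

**Definition 4** A framework has *ranked thickness of height* $\beta$ if there are a quasi-order $\sqsubseteq$ on $R$ and a set of finite *descriptions* as follows. Each description $\delta$ has a uniformly decidable *region* $R_\delta\subseteq R$ and a computable *rank* $\rho(\delta)<\omega^\beta$. Ranks are written in Cantor normal form, with exponents from a computable well-order of type $\beta$. Moreover:

(A) If every rule of $\Gamma$ is $\sqsubseteq$ some rule of $\Gamma'$, then $\mathbf{Lang}(\Gamma)\subseteq\mathbf{Lang}(\Gamma')$.

(B) From $x$ and $m$ one can compute a finite set $\mathrm{Cov}(x,m)$ of descriptions. Their regions cover every set of at most $m$ rules that is reduced for $x$.

(C) From $\delta$ and $r\in R_\delta$ one can compute a finite set $\mathrm{Ref}(\delta,r)$ of descriptions of rank less than $\rho(\delta)$. Their regions cover $\{r'\in R_\delta\mid r\not\sqsubseteq r'\}$.

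(D) From a list $\Delta=(\delta_1,\dots,\delta_j)$ one can compute a decision procedure for $L_\Delta=\mathbf{Lang}(R_{\delta_1}\cup\dots\cup R_{\delta_j})$.

Effective bounded finite thickness gives ranked thickness of height $0$: take single rules as regions and equality as $\sqsubseteq$. The next theorem thus contains the bound $\omega\times m$ of [JS02]. Its learner is modelled on the search trees used there for positive data.

**Theorem 5** *If a framework has ranked thickness of height $\beta$, then*
$$\mathrm{mc}\big(\{\mathbf{Lang}(\Gamma)\mid \mathrm{card}(\Gamma)\le m\}\big)\le\omega^{1+\beta}\times m.$$

PROOF. The learner keeps a finite pool of lists $\Delta=(\delta_1,\dots,\delta_j)$ with $j\le m$. Initially the pool holds only the empty list. Using the natural sum $\oplus$, give $\Delta$ the rank
$$\omega^\beta\times(m-j)+\big(\rho(\delta_1)\oplus\dots\oplus\rho(\delta_j)\big).$$
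The *active* list is the first one of greatest rank. As long as the language $L_\Delta$ of the active list misclassifies some datum $x$ seen so far, remove $\Delta$ from the pool and proceed as follows.

- If $x$ is positive and $j<m$, add the lists $(\delta_1,\dots,\delta_j,\delta)$ for $\delta\in\mathrm{Cov}(x,m)$.
- If $x$ is negative, find a finite $\Gamma'\subseteq\bigcup_iR_{\delta_i}$ with $x\in\mathbf{Lang}(\Gamma')$. For each $i$ and each $r\in\Gamma'\cap R_{\delta_i}$, add the lists obtained from $\Delta$ by replacing $\delta_i$ with a member of $\mathrm{Ref}(\delta_i,r)$.

Then conjecture the language of the active list. If the pool ever becomes empty, make no further changes.

The counter is $\omega\times\rho+(n-1)$, where $\rho$ is the greatest rank in the pool and $n$ is the number of lists of that rank. It starts at $\omega^{1+\beta}\times m$. Every added list has smaller rank than the removed one, so each replacement lowers the counter. Hence only finitely many replacements ever occur. If the pool stays nonempty, the final conjecture agrees with all the data.

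Suppose that the data agree with $\mathbf{Lang}(\Gamma)$, where $\mathrm{card}(\Gamma)\le m$. Say that $\Delta$ *fits* if there are distinct $r_1,\dots,r_j\in\Gamma$ with $r_i\in R_{\delta_i}$. The empty list fits. It suffices to show that whenever a fitting list is removed, a fitting list is added.

If $x$ is positive, take $\Gamma_0\subseteq\Gamma$ reduced for $x$. Since $x\notin L_\Delta$, the set $\Gamma_0$ contains a rule other than $r_1,\dots,r_j$. So $j<m$, and (B) supplies a fitting list.

If $x$ is negative, then by (A) some $r\in\Gamma'$ lies below no rule of $\Gamma$. Choose $i$ with $r\in R_{\delta_i}$. Then $r\not\sqsubseteq r_i$, and (C) supplies a fitting list. ■

### 3.2 A necessary condition

Let $T=\{s_0,s_1,\dots\}$ be a computable partial order. For $t\in T$, let $\chi_t$ be the binary sequence with $\chi_t(n)=1$ exactly when $s_n\le t$. Let $X_T$ be the closure of $\{\chi_t\mid t\in T\}$ in Cantor space. We write $X^{(\beta)}$ for the $\beta$-th Cantor–Bendixson derivative of a space $X$.

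**Definition 6** A class $\mathcal L$ *simulates* $T$ if there are uniformly decidable languages $L_{e,t}\in\mathcal L$ and a decidable relation "$x$ is an $(e,n)$-witness" such that:

(a) an $(e,n)$-witness exists if and only if $n\in W_e$;

(b) an $(e,n)$-witness lies in $L_{e,t}$ if and only if $s_n\le t$;

(c) if $x$ is not an $(e,n)$-witness for any $n$, then its membership in $L_{e,t}$ does not depend on $t$;

(d) the finite set $\{\chi_t[n]\mid t\in T\}$ can be computed from $n$.

**Theorem 7** *If $\mathcal L$ simulates $T$ and $X_T^{(\beta)}\ne\emptyset$, then $\mathrm{mc}(\mathcal L)\ge\beta$.*

PROOF. Let $\mathbf M$ and $\mathbf F$ be as in Definition 1. We arrange that the witnesses for bit $n$ appear only after $\mathbf M$ has committed itself on all possible values of the earlier bits.

Let $I_{e,t}$ be the canonical informant for $L_{e,t}$. By (d), we can compute a finite set $T_n\subseteq T$ containing exactly one $t$ for each possible string $\chi_t[n]$. Put $\ell_{e,-1}=0$. Let $\ell_{e,n}$ be the least $\ell>\ell_{e,n-1}$ such that the outputs $\mathbf M(I_{e,t}[\ell])$, for $t\in T_n$, are pairwise distinct and different from "?". This is a partial computable function of $e$ and $n$. By the recursion theorem, fix $e$ with
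$$W_e=\{n\mid \ell_{e,n}\text{ is defined, and none of the first }\ell_{e,n}\text{ elements of }U\text{ is an }(e,n)\text{-witness}\}.$$

If $\ell_{e,n}$ is defined, then $n\in W_e$. Otherwise there would be no $(e,n)$-witness at all, and the displayed equation would put $n$ into $W_e$.

Next, every $\ell_{e,n}$ is defined. Indeed, if the earlier values are defined, then $0,\dots,n-1\in W_e$. By (a) and (b), the languages $L_{e,t}$ with $t\in T_n$ are then distinct, so $\mathbf M$ converges to distinct hypotheses on them.

It follows that, for $j\ge n$, no $(e,j)$-witness occurs among the first $\ell_{e,n}$ elements of $U$. By (b) and (c), $I_{e,t}[\ell_{e,n}]$ depends only on $\chi_t[n]$. For $x\in X_T$ we may therefore define
$$\sigma_{x,n}=I_{e,t}[\ell_{e,n}],\qquad\text{for any }t\text{ with }\chi_t[n]=x[n].$$
These sequences increase with $n$, and each begins an informant for a member of $\mathcal L$. The outputs $\mathbf M(\sigma_{x,n})$ are never "?", and
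$$x[n]\ne y[n]\ \Longrightarrow\ \mathbf M(\sigma_{x,n})\ne\mathbf M(\sigma_{y,n}).\tag{1}$$

We show by induction on $\beta$ that if $x\in X_T^{(\beta)}$, then the counter is at least $\beta$ on every $\sigma_{x,n}$. Choose $n_0$ from which the counter on $\sigma_{x,n}$ has a constant value $\gamma$. The conjecture is also constant from $n_0$ on. Given $\beta'<\beta$, choose $y\ne x$ in $X_T^{(\beta')}$ with $y[n_0]=x[n_0]$. For large $n$, (1) gives
$$\mathbf M(\sigma_{y,n})\ne\mathbf M(\sigma_{x,n})=\mathbf M(\sigma_{y,n_0}).$$
So the counter on $\sigma_{y,n}$ is less than $\gamma$, while by induction it is at least $\beta'$. Thus $\gamma>\beta'$ for all $\beta'<\beta$, and $\gamma\ge\beta$. ■

**Corollary 8** *Suppose that $\mathcal L$ simulates $T$.*

(a) *If $T$ is a wqo with a monotone map $v$ onto $\omega^\beta$, where $\beta\ge1$, then $\mathrm{mc}(\mathcal L)\ge\beta$.*

(b) *If there are $a_0,a_1,\ldots\in T$ such that every finite set of indices equals $\{i\mid a_i\le t\}$ for some $t$, then $\mathrm{mc}(\mathcal L)=\infty$.*

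PROOF. (a) Define $f:X_T\to Y=[0,\omega^\beta]$ by $f(x)=\sup\{v(s_n)\mid x(n)=1\}$. Each $x\in X_T$ describes a downward closed subset of $T$, and each set $\{s\mid v(s)>\gamma\}$ has finitely many minimal elements. So the condition $f(x)>\gamma$ depends on finitely many bits of $x$, and $f$ is continuous. Since $f(\chi_t)=v(t)$ and the image is compact, $f$ is onto.

By induction, $Y^{(\gamma)}\subseteq f(X_T^{(\gamma)})$ for all $\gamma$. At a successor stage, lift a convergent sequence of distinct points and take an accumulation point of the lifts. At a limit stage, use compactness. Since $\omega^\beta\in Y^{(\beta)}$, Theorem 7 applies.

(b) The projection of $X_T$ to the coordinates of the $a_i$ has a dense compact image, so it is onto Cantor space. Hence $X_T$ is uncountable and none of its derivatives is empty. ■

## 4 Classes of logic programs

Fix a finite alphabet $\Sigma$ with at least two letters, and let $U=\Sigma^*$.

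**Definition 9** [SMFK91, Kan09] A *clause* has the form
$$q(\pi_1,\dots,\pi_r)\leftarrow q_1(\mathbf x_1),\dots,q_n(\mathbf x_n)\qquad(r\ge1,\ n\ge0).$$
The $\mathbf x_i$ are nonempty tuples of variables, and all these variables are distinct. The $\pi_j$ are possibly empty words over $\Sigma$ and these variables. Each variable occurs exactly once in $\pi_1\cdots\pi_r$, and those of each $\mathbf x_i$ occur there in their given order.

Variables range over $\Sigma^*$. A *program* $P$ is a finite set of clauses. For a fixed unary predicate $p$, let $M_p(P)$ be the set of $w$ such that $p(w)$ is in the least model of $P$.

We identify clauses that differ only in the names of variables or the order of the body. The *length* of a ground atom is the total length of its arguments. In a ground instance of a clause,
$$\text{length of head}=\text{number of terminals in the clause}+\text{sum of lengths of body atoms}.\tag{2}$$
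So a derivation of $p(w)$ contains only atoms of length at most $|w|$, and $M_p(P)$ is uniformly decidable.

**Definition 10** A *shape* is a finite sequence of positions, partitioned into *blocks*. The shape of a clause is the sequence of variables in its head, with one block for each body atom.

A *formalism of arity* $d$ is a nonempty decidable set $\mathcal S$ of shapes, with blocks of size at most $d$, that is closed under erasing a block, inserting a singleton block anywhere, and concatenation.

An *$\mathcal S$-program* has predicates of arity at most $d$ and clauses with shapes in $\mathcal S$. Put
$$\mathcal L^m(\mathcal S)=\{M_p(P)\mid P\text{ is an }\mathcal S\text{-program with at most }m\text{ clauses}\}.$$
Let $\mathcal S_k$ consist of the shapes of $\mathcal S$ with blocks labelled from $\{0,\dots,k-1\}$. Write $s\le t$ if $s$ results from $t$ by erasing blocks.

Two distinct blocks *cross* if there are positions $i<j<i'<j'$ with $i,i'$ in one and $j,j'$ in the other. A shape without crossings is *well-nested*. Let $\mathcal N^d$ be the formalism of all well-nested shapes with blocks of size at most $d$. The $\mathcal N^1$-programs are the context-free grammars, clause for production, and they belong to every formalism. The $\mathcal N^2$-programs define exactly the tree-adjoining languages [Kan09].

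### 4.1 The formalisms that have a mind change bound

We first define a framework $R(\mathcal S,k)$. Besides $p$, it has $k$ *light* and $k$ *heavy* predicates of each arity at most $d$. The *weight* of a clause is its number of terminal occurrences plus its number of heavy body atoms. The *rules* are the $\mathcal S$-clauses over these predicates that do not have $p$ in the body and that have positive weight if the head is heavy.

Let $E$ consist of the facts $q(\lambda,\dots,\lambda)$ for light $q$, and put $\mathbf{Lang}(\Gamma)=M_p(\Gamma\cup E)$. Write $C\sqsubseteq C'$ if $C$ results from $C'$ by erasing light body atoms together with their variables.

**Lemma 11** *Every member of $\mathcal L^m(\mathcal S)$ is defined by at most $m+1$ rules of $R(\mathcal S,m)$. Every member of $\mathcal L^m(\mathcal N^d)$ is defined by at most $m+1$ rules of $R(\mathcal N^d,\lfloor m/2\rfloor)$.*

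PROOF. Rename $p$ to a new predicate $q_0$ and add $p(x)\leftarrow q_0(x)$. Repeatedly delete clauses whose bodies mention a predicate that heads no clause. At most $m$ predicates other than $p$ remain.

For $\mathcal N^d$, also apply the following step as long as possible. Suppose that $q\ne p$ heads exactly one clause $C$. If $q$ occurs in the body of $C$, then $C$ never applies and is deleted. Otherwise substitute $C$ for every body occurrence of $q$, and then delete $C$. Substitution preserves well-nestedness, since an old block that crosses a new one would have crossed the replaced block. Each step removes a clause. At the end, every predicate other than $p$ heads at least two clauses, so there are at most $\lfloor m/2\rfloor$ of them.

Finally rename each $q\ne p$ as a light predicate if $q(\lambda,\dots,\lambda)$ is derivable, and as a heavy one otherwise. A clause of weight $0$ derives this atom for its head, so its head is not heavy. Adding $E$ does not change the language. ■

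**Lemma 12** *In $R(\mathcal S,k)$ the following hold.*

(a) *The order $\sqsubseteq$ satisfies condition (A).*

(b) *Every rule in a set reduced for $w$ has weight at most $|w|$.*

(c) *If $D$ is decidable and downward closed under $\sqsubseteq$, then $\mathbf{Lang}(D)$ is decidable, uniformly in $D$.*

PROOF. For (a), give the additional variables the value $\lambda$ and use $E$.

By (2) and induction, every derivable heavy atom has positive length. So each rule used in a derivation of $p(w)$ has weight at most $|w|$. This proves (b).

For (c), consider a step in a derivation of $p(w)$ from $D\cup E$. Its body atoms of length $0$ are light. Erasing them gives a step with the same conclusion, whose rule has at most $|w|$ terminals and at most $|w|$ body atoms. There are finitely many such rules, so it suffices to test $w$ against those that lie in $D$. ■

The *skeleton* of a rule is obtained by erasing all its light body atoms. Its *outline* $\hat C\in\mathcal S_{k+1}$ is read off the argument list $\pi_1,\dots,\pi_r$ of its head, commas included. The variables of each light atom form a block, labelled with the number in $\{1,\dots,k\}$ of its predicate. Every other position becomes a singleton labelled $0$.

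Skeleton and outline together determine the rule. Rules with the same skeleton have equally many positions labelled $0$, so for such rules
$$C\sqsubseteq C'\iff\hat C\le\hat C'.\tag{3}$$

**Lemma 13** *If $\mathcal S_{k+1}$ is a wqo, then $R(\mathcal S,k)$ has ranked thickness of some height $\beta\le\omega^{o(\mathcal S_{k+1})}+1$.*

PROOF. Order the tree of bad sequences of $\mathcal S_{k+1}$ by the Kleene–Brouwer order, in which proper extensions are smaller. This is a computable well-order. By induction, a subtree of rank $\gamma$ has order type at most $\omega^\gamma+1$. Let $\beta$ be the type of the whole order.

A description is a tuple $\delta=(K,C_1,\dots,C_l)$, where $K$ is a skeleton, the $C_i$ are rules with skeleton $K$, and $(\hat C_1,\dots,\hat C_l)$ is bad. Its rank is $\omega^\xi$, where $\xi$ is the position of this sequence in the well-order. Its region consists of the rules $C$ with skeleton $K$ such that $C_i\not\sqsubseteq C$ for all $i$.

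Let $\mathrm{Cov}(w,m)$ consist of the tuples $(K)$ for the finitely many skeletons of weight at most $|w|$. Let $\mathrm{Ref}(\delta,C)=\{(K,C_1,\dots,C_l,C)\}$. By (3) this is a description of smaller rank, so (C) holds. Regions are downward closed, and Lemma 12 gives (A), (B) and (D). ■

For the converse we use the following fact of Hartmanis [Har67]. Write a halting computation of a deterministic Turing machine as the list of its configurations, each followed by $\#$ and every second one reversed. Then the words that are *not* halting computations form a context-free language.

The *type* of a labelled block is the pair consisting of its size and its label.

**Lemma 14** *There is an absolute constant $c_0$ with the following property. Let $T\subseteq\mathcal S_k$ be infinite, decidable and closed under erasing blocks. Suppose that the blocks of its members have $a$ sizes and $b$ types. Then $\mathcal L^m(\mathcal S)$ simulates $T$ for all $m\ge2a+2b+c_0$.*

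PROOF. We may use any fixed larger alphabet, by writing its letters as binary words of equal length. Words that are not such encodings will lie in none of our languages.

Number the types $1,\dots,b$. For $s\in T$, define $\mathrm{code}(s)$ by replacing each position of the $j$-th block with the *token* $\mathtt c\,\mathtt a^\tau\mathtt b^j$, where $\tau$ is the type of that block. For each size $r$ that occurs, and each type $\tau$ of size $r$, take $r$-ary predicates with the clauses
$$g_r(\lambda,\dots,\lambda),\qquad g_r(\mathtt bx_1,\dots,\mathtt bx_r)\leftarrow g_r(x_1,\dots,x_r),$$
$$q_\tau(\lambda,\dots,\lambda),\qquad q_\tau(\mathtt c\mathtt a^\tau x_1,\dots,\mathtt c\mathtt a^\tau x_r)\leftarrow g_r(x_1,\dots,x_r).$$
These are $2a+2b$ clauses, all with shapes in $\mathcal S$.

For $t\in T$, let $\pi_t$ be a word of distinct variables, one for each position of $t$. Let the body $B_t$ contain, for each block of type $\tau$, an atom $q_\tau$ on the variables of that block. Let $G_t$ be the set of values of $\pi_t$ under assignments that satisfy $B_t$. Then
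$$\mathrm{code}(s)\in G_t\iff s\le t.\tag{4}$$
For the implication from right to left, give the erased blocks the value $\lambda$ and the other blocks their tokens. Conversely, an atom $q_\tau$ of arity $r$ contributes either nothing or $r$ copies of one token of type $\tau$. Any such token that occurs in $\mathrm{code}(s)$ occurs exactly $r$ times. So the contributing atoms correspond bijectively to the blocks of $s$, with the same types and the same order of positions.

Fix a universal machine that halts on $\mathtt 1^iu$, for $u\in\{\mathtt a,\mathtt b,\mathtt c\}^*$, exactly when $u$ lies in the $i$-th recursively enumerable set of such words. Let $\triangleright$ be its initial state. A fixed number of context-free clauses define a predicate $\mathit{any}$, true of all words over the alphabet of computations, and a predicate $\mathit{bad}$, true of those that are not halting computations.

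Enumerate $T$ without repetition as $s_0,s_1,\dots$. From $e$, compute an index $e'$ of $\{\mathrm{code}(s_n)\mid n\in W_e\}$. Let $L_{e,t}$ be defined by all the clauses above together with
$$p(x)\leftarrow\mathit{bad}(x),\qquad p(\triangleright\,\mathtt 1^{e'}\pi_t\,\#\,y)\leftarrow B_t,\ \mathit{any}(y).$$
The shape of the last clause is that of $t$ followed by a singleton. So this is an $\mathcal S$-program with $2a+2b+c_0$ clauses, for an absolute constant $c_0$.

An $(e,n)$-witness is a halting computation on input $\mathtt 1^{e'}\mathrm{code}(s_n)$. Condition (a) of Definition 6 is immediate, and (b) follows from (4). Any halting computation that is not an $(e,n)$-witness for some $n$ lies in no $L_{e,t}$, while words satisfying $\mathit{bad}$ lie in all of them. This gives (c).

For (d), take any $t$, keep one copy of each $s_i\le t$ with $i<n$, and erase all other blocks. This leaves $\chi_t[n]$ unchanged. It therefore suffices to examine the finitely many members of $T$ with at most as many blocks as $s_0,\dots,s_{n-1}$ have together. ■

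**Theorem 15** *For every formalism $\mathcal S$, the following are equivalent.*

(a) *For every $m$, the class $\mathcal L^m(\mathcal S)$ is identifiable from informants with an ordinal mind change bound.*

(b) *For every $k$, the order $\mathcal S_k$ is a wqo.*

PROOF. That (b) implies (a) follows from Lemmas 11 and 13 and Theorem 5.

Suppose that $\mathcal S_k$ is not a wqo. Call a nonempty shape *prime* if it is not a concatenation of two nonempty shapes. Concatenation maps the sequences of primes of $\mathcal S_k$ monotonically onto $\mathcal S_k$. By Proposition 2, the primes are not a wqo. Only finitely many shapes lie below any given one, so the primes contain an infinite antichain $a_0,a_1,\dots$.

A prime that lies below a concatenation lies below one of the factors. Hence, for finite $F$, the concatenation $t$ of the $a_i$ with $i\in F$ satisfies $\{i\mid a_i\le t\}=F$. By Lemma 14 and Corollary 8(b), $\mathrm{mc}(\mathcal L^m(\mathcal S))=\infty$ for all large $m$. ■

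**Corollary 16** *There is an $m$ such that the programs with at most $m$ clauses and predicates of arity at most $2$ have no ordinal mind change bound.*

PROOF. For $n\ge3$, partition $\{0,\dots,2n-1\}$ into the pairs $\{2i,\ (2i+3)\bmod 2n\}$ with $i<n$. The graph of crossings between these blocks is a cycle of length $n$. Erasing blocks gives induced subgraphs, so these shapes form an infinite antichain. ■

### 4.2 Well-nested programs

In a well-nested shape, each gap between consecutive positions of a block is a union of blocks. So every such shape is uniquely a concatenation of primes, and every prime has the form $x\langle t_1,\dots,t_{i-1}\rangle$. This denotes a block of size $i$, labelled $x$, with the shapes $t_1,\dots,t_{i-1}$ in its gaps. Erasing that block leaves $t_1\cdots t_{i-1}$.

For wqos $X_1,\dots,X_d$, let $Q(X_1,\dots,X_d)$ be the set of well-nested shapes whose blocks of size $i$ are labelled from $X_i$. Order it by erasing blocks and lowering labels. For $d\ge2$, put
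$$\theta(\alpha_d,\dots,\alpha_1)=\varphi(1+\alpha_d,\alpha_{d-1},\dots,\alpha_2,\alpha_1+1).$$
By Proposition 3, $\theta(\vec\alpha)$ is an $\varepsilon$-number greater than every $\alpha_i$, and part (b) of that proposition holds with $\theta$ in place of $\varphi$. The next proof adapts the method that Schmidt [Sch79] used for trees.

**Lemma 17** *For $d\ge2$, $Q(X_1,\dots,X_d)$ is a wqo of type at most $\theta(o(X_d),\dots,o(X_1))$.*

PROOF. We use lexicographic induction on $(o(X_d),\dots,o(X_1))$. Write $Q$ for the order and $\gamma$ for the claimed bound. Call a wqo *small* if its type is less than $\gamma$. Each $X_i$ is small. By Proposition 2(a), it suffices to show that each $Q^s$ is small. We do this by a second induction, on the number of blocks of $s$. If $s$ is empty, so is $Q^s$.

*Case 1: $s=x\langle s_1,\dots,s_{i-1}\rangle$.* Form a new order $Q'$ by replacing $X_i$ with $X_i^x$. If $i\ge2$, also replace $X_{i-1}$ with its disjoint union with the sets
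$$\{j\}\times X_i\times Q^{s_j}\qquad(1\le j<i).$$
The new label sets are small, and their vector of types is lexicographically smaller. By the first induction and the properties of $\theta$, the order $Q'$ is small.

Map $Q'$ to $Q$ by expanding each block that has a new label:
$$(j,y,u)\langle u_1,\dots,u_{i-2}\rangle\ \longmapsto\ y\langle u_1,\dots,u_{j-1},u,u_j,\dots,u_{i-2}\rangle.$$
This map is monotone, because erasing such a block corresponds to erasing the block $y$ and all of $u$.

If $y\langle t_1,\dots,t_{i-1}\rangle$ occurs within a member of $Q^s$, then either $y\in X_i^x$ or $t_j\in Q^{s_j}$ for some $j$. By structural induction, every member of $Q^s$ is therefore in the image. So $Q^s$ is small.

*Case 2: $s=s's''$, with both factors nonempty.* The set $Z=Q^{s'}\cup Q^{s''}$ is small. Let $t\in Q^s\setminus Z$. Let $z$ be the first position of $t$ such that the blocks ending at or before $z$ form a shape $\ge s'$. The blocks wholly before $z$ form a member of $Q^{s'}$. The blocks wholly after $z$ form a member of $Q^{s''}$, since $s\not\le t$. Thus every interval of $t$ that is a union of blocks and omits $z$ belongs to $Z$.

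Descending through the nesting of $t$ to the block that contains $z$, we obtain
$$t=H_1[\cdots H_l[\,y\langle u_1,\dots,u_{i-1}\rangle\,]\cdots].$$
Each context $H_j$ has the form $u\,\square\,u'$ or $y'\langle u'_1,\dots,\square,\dots,u'_{i'-1}\rangle$, and all the shapes denoted by the letter $u$ lie in $Z$.

Ordered componentwise, these contexts form a small wqo $Y$, and the innermost expressions form a small wqo $Y_0$. Composition is a monotone map $Y^*\times Y_0\to Q$, since dropping a context erases its blocks. Its image contains $Q^s\setminus Z$. By Proposition 2, $Q^s$ is small. ■

For $d=1$, the exponentials in Lemma 13 would lose too much. We use instead the familiar product expressions for subsequence-closed sets [ACBJ04].

**Lemma 18** *$R(\mathcal N^1,k)$ has ranked thickness of height $k+1$, with context-free grammars as hypotheses.*

PROOF. Write rules as productions. A description has the form $q\to\xi_1\cdots\xi_n$ and is obtained from a skeleton by inserting factors of two kinds:

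- $a^?=\{\lambda,a\}$, for a light predicate $a$;
- $A^*$, for a set $A$ of light predicates.

Its region consists of the productions $q\to v$ with $v\in\xi_1\cdots\xi_n$. Its rank is the natural sum of $1$ for each factor $a^?$ and $\omega^{\mathrm{card}(A)}$ for each factor $A^*$. This is less than $\omega^{k+1}$.

Condition (A) is Lemma 12(a). For (B), take the skeletons of weight at most $|w|$ and insert $A^*$, with $A$ the set of all light predicates, between consecutive symbols and at both ends. For (D), introduce a new nonterminal for each inserted factor.

For (C), let $v=v_1\cdots v_n$ with $v_i\in\xi_i$. Suppose that $v'=v'_1\cdots v'_n$, with $v'_i\in\xi_i$, is not above $v$. Then some $v_i$ is not a subsequence of $v'_i$. So $\xi_i$ is an inserted factor and $v_i=a_1\cdots a_l$ is nonempty. If $\xi_i=a^?$, then $v'_i=\lambda$ and we delete $\xi_i$. If $\xi_i=A^*$, greedy matching shows that
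$$v'_i\in(A\setminus\{a_1\})^*\,a_1^?\,(A\setminus\{a_2\})^*\cdots a_{l-1}^?\,(A\setminus\{a_l\})^*,$$
and we replace $\xi_i$ by this product. Either change lowers the rank. Making it for each eligible $i$ separately gives the required descriptions. ■

For $d\ge2$, too, the learner can output well-nested programs. The proof uses a decomposition of well-nested clauses like that of [GKS10].

**Lemma 19** *For $\mathcal S=\mathcal N^d$ with $d\ge2$, and any list $\Delta$ of descriptions from Lemma 13, one can compute an $\mathcal N^d$-program for $L_\Delta$.*

PROOF. The *form* of a clause is its argument list, viewed as a shape. Terminals and commas are singletons labelled by themselves, and each block of variables is labelled by its predicate. A clause is determined by its head predicate and its form.

Choose $n$ greater than $d$ and greater than the number of blocks in the form of any clause occurring in $\Delta$. The *profile* of a form is the set of forms below it with at most $n$ blocks. There are finitely many profiles. The profile determines the number of commas. Together with the head predicate, it also determines whether the clause lies in one of the regions of $\Delta$.

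Forms are built from the empty form, terminals and commas by concatenation and the operations $q\langle f_1,\dots,f_{r-1}\rangle$. All intermediate forms have fewer than $d$ commas. The forms below $ff'$ are the $gg'$ with $g\le f$ and $g'\le f'$. Those below $q\langle f_1,\dots,f_{r-1}\rangle$ are the $q\langle g_1,\dots,g_{r-1}\rangle$ and the $g_1\cdots g_{r-1}$ with $g_i\le f_i$. So the profile of the result of an operation is computable from the profiles of its arguments.

For each profile $\tau$, introduce a predicate $[\tau]$ whose arity is one more than its number of commas. Add a fact for each initial form. For each application of an operation to profiles that yields fewer than $d$ commas, add the clause that performs it. For example, applying a binary $q$ to a profile $\tau'$ with one comma gives
$$[\tau](z_1x_1,\ x_2z_2)\leftarrow q(z_1,z_2),\ [\tau'](x_1,x_2).$$
All these clauses are well-nested. Unfolding the new predicates in $q(\mathbf x)\leftarrow[\tau](\mathbf x)$ yields exactly the clauses with head $q$ and profile $\tau$. Add this clause for each pair $(q,\tau)$ that belongs to a region of $\Delta$, and add $E$. ■

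**Theorem 20** *There is an absolute constant $c$ such that, for all $d\ge1$ and $m\ge2c$,*
$$V_d(\lfloor m/2\rfloor-c)\ \le\ \mathrm{mc}\big(\mathcal L^m(\mathcal N^d)\big)\ <\ V_d(\lfloor m/2\rfloor+3).$$
*The upper bound holds for all $m$. It is achieved by a learner whose conjectures are $\mathcal N^d$-programs consistent with the data.*

PROOF. *Upper bound.* Let $k=\lfloor m/2\rfloor$. By Lemma 11, it suffices to apply Theorem 5 to $m+1$ rules of $R(\mathcal N^d,k)$.

For $d=1$, Lemma 18 gives the bound $\omega^{k+2}\times(m+1)<V_1(k+3)$.

For $d\ge2$, Lemma 17 and Proposition 3(b) give
$$o(\mathcal N^d_{k+1})\le\theta(k+1,\dots,k+1)<V_d(k+3).$$
The right side is an $\varepsilon$-number. So it also exceeds the height $\beta$ from Lemma 13 and the resulting bound $\omega^{1+\beta}\times(m+1)$. Lemma 19 supplies the programs.

*Lower bound.* Choose $c$ with $2c\ge c_0+4$, and now let $k=\lfloor m/2\rfloor-c+1\ge1$. Let $T$ consist of the members of $\mathcal N^d_k$ all of whose blocks have size exactly $d$. Since $2+2k+c_0\le m$, Lemma 14 shows that $\mathcal L^m(\mathcal N^d)$ simulates $T$.

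For $d=1$, $T$ is the subsequence order on words over $k$ letters. Proposition 2(d) and Corollary 8(a) give the lower bound $\omega^{k-1}=V_1(k-1)$.

For $d\ge2$, $T$ is a wqo by Lemma 17. Give the empty shape the value $0$, and put
$$v(st)=v(s)+v(t),\qquad v\big(i\langle t_1,\dots,t_{d-1}\rangle\big)=\varphi\big(i,v(t_1),\dots,v(t_{d-1})\big).$$
By Proposition 3(c), $v$ maps $T$ onto $V_d(k)$. To see that $v$ is monotone, note that
$$\alpha_1+\dots+\alpha_{d-1}\le\varphi(i,\alpha_1,\dots,\alpha_{d-1}).$$
If all summands are smaller than the right side, this holds because the right side is a power of $\omega$. Otherwise, by Proposition 3(a), the first summand equal to it absorbs the earlier ones and is followed by zeros. Addition and $\varphi$ are weakly increasing, so erasing a block anywhere cannot raise $v$.

Since $V_d(k)=\omega^{V_d(k)}$, Corollary 8(a) gives the lower bound $V_d(k)\ge V_d(k-1)$. ■

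**Corollary 21** *For each $d\ge1$,*
$$\sup_m\ \mathrm{mc}\big(\mathcal L^m(\mathcal N^d)\big)=V_d(\omega).$$
*For $d=1,2,3$ this is $\omega^\omega$, $\varphi(\omega,0)$ and $\varphi(\omega,0,0)$, respectively. The supremum over all $d$ is the small Veblen ordinal.*

## 5 Final Remarks

The learner of Theorem 5 converges on every informant. It is correct whenever each finite part of the data agrees with some target, since its pool then never empties. This gives a local criterion for being context-free.

**Corollary 22** *Let $L\subseteq\Sigma^*$ be arbitrary and let $m$ be fixed. Suppose that for every $n$, some context-free grammar with at most $m$ productions agrees with $L$ on all words of length at most $n$. Then $L$ is context-free. The same holds with $\mathcal N^d$-programs in place of context-free grammars.*

Theorem 15 also settles learning from random examples in the model of Bousquet et al. [BHM+21]. They prove that a class with no infinite Littlestone tree can be learned at an exponential rate under every realizable distribution. They also prove that a class with an infinite VCL tree requires arbitrarily slow rates.

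**Corollary 23** *If every $\mathcal S_k$ is a wqo, then each $\mathcal L^m(\mathcal S)$ is learnable at an exponential rate in that model. Otherwise $\mathcal L^m(\mathcal S)$ requires arbitrarily slow rates for all large $m$.*

PROOF. In the first case, an infinite Littlestone tree would let an adversary refute every conjecture of our learner while keeping each finite part of the data realizable. The counter would then descend forever.

In the second case, take $e$ such that $W_e$ contains every number. The witnesses for the antichain in the proof of Theorem 15 form an infinite set, all of whose finite subsets are shattered. Such a set yields an infinite VCL tree. ■

Some questions remain. The constant $c$ comes from a universal machine, and Theorem 20 does not give the exact ordinal for an individual $m$. Our conjectures may have more than $m$ clauses, as the definitions of [JS02] permit, and we do not know whether this can be avoided. Finally, Theorem 7 uses the computability of the learner, so it does not determine the complexity of these classes for non-algorithmic learners.
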